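# Counterfactual Identifiability via a Single Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual data augmentation in reinforcement learning (RL) asks which state would have followed a recorded transition under another action. Lu et al. (2020) showed that the answer is identifiable when the causal mechanism is smooth and strictly monotonic in the noise. Existing proofs reconstruct an intermediate object: a quantile level, the noise up to reparameterization, or the joint law of two potential outcomes. We give a proof that reconstructs nothing. If two models disagreed about a counterfactual, they would assign different probabilities to one observable event, namely that the next state falls below a threshold placed between their answers. The argument needs only continuity in place of smoothness. It covers every noise distribution, every observation in the support, and both directions of monotonicity, without case distinctions.

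## 1 Introduction

In applications of RL such as healthcare, untried actions often cannot be explored. Lu et al. [1] proposed fitting a structural causal model (SCM) to the recorded transitions and enlarging the data set with its counterfactual predictions. Many SCMs fit the same transitions, so the method depends on their main result [1, Theorem 1]: all fitting models that are strictly monotonic in the noise make the same predictions.

The usual proof matches quantiles. It shows that the factual and counterfactual outcomes have the same rank, and then converts the rank back into an outcome [1, 3, 4, 5]. The conversion is immediate for a strictly increasing cumulative distribution function (CDF). The theorem, however, allows any noise distribution, and in that generality a rank need not determine an outcome. Other routes assume a differentiable CDF [6] or first identify a joint distribution across the two worlds [7].

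We avoid these steps by comparing two candidate models directly, using the following properties:

1. In each model, the counterfactual outcome is a continuous increasing function of the factual outcome.
2. The probability that this function falls below a given threshold is a transition probability, so it is the same in both models.
3. At a threshold separating the two models' answers, one of these events contains the other, and the difference has positive probability.

**Contributions:** We give a short, self-contained proof of [1, Theorem 1]. 1) It rests on one set inclusion and uses no quantile function, density, or coupling. 2) It treats discrete, continuous, and mixed noise together, including support points at which the quantile formula gives the wrong value. The theorem is due to [1], and comparing nested half-lines is a classical device (Section 5). Our contribution is the direct argument.

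## 2 Preliminaries

This section makes the terms of the theorem precise.

### 2.1 Structural Causal Models

We consider models of the form

$$
S_{t+1}=f(S_t,A_t,U_{t+1}),\qquad U_{t+1}\perp\!\!\!\perp (S_t,A_t). \tag{1}
$$

The outcome $S_{t+1}$ is real. The noise argument of $f$ ranges over an interval $I\subseteq\mathbb R$, on which $U_{t+1}$ has an arbitrary distribution. The interval and the distribution may both vary from model to model. The conditioning variables $S_t$ and $A_t$ may be discrete or continuous, of any dimension. By independence, the *transition law* $P(\cdot\mid s,a)$ is the law of $f(s,a,U_{t+1})$.

As in the proof in [1], *strictly monotonic* means that the functions $f(s,a,\cdot)$ are all strictly increasing or all strictly decreasing. Two competing models may have opposite directions. We use the common direction only for the two actions being compared, at the observed state. It holds automatically when $f$ is continuous over an interval of actions (Appendix B).

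### 2.2 Counterfactual Reasoning

Fix an observed triplet $\langle S_t=s,A_t=a,S_{t+1}=y\rangle$ and an alternative action $a'$. Here *observed* means that $y$ lies in the support of $P(\cdot\mid s,a)$, so every neighborhood of $y$ has positive probability. A sampled transition has this property with probability one.

Write $g=f(s,a,\cdot)$ and $h=f(s,a',\cdot)$. A model *explains* the triplet if $y\in g(I)$. Pearl's procedure [2] then reads:

- Step 1 (abduction): Recover the noise value $u=g^{-1}(y)$.
- Step 2 (action): Replace $g$ by $h$.
- Step 3 (prediction): Return $h(u)$.

The counterfactual outcome is therefore $T(y)$, where $T=h\circ g^{-1}$. It is *identifiable* if any two models in the class that have the same transition laws and explain the triplet return the same value. As in [1], the transition laws are regarded as known. Appendix B relates them to the joint law of the data.

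## 3 Counterfactual Identification Using One Threshold

### 3.1 Identifiability

The following is Theorem 1 of [1], with smoothness relaxed to continuity.

**Theorem 1.** *Consider the models (1) in which the unknown mechanism $f$ is continuous and strictly monotonic in $U_{t+1}$. For every observed triplet $\langle s,a,y\rangle$ and every action $a'$, the counterfactual outcome*

$$
S_{t+1,\,A_t=a'}\mid S_t=s,\ A_t=a,\ S_{t+1}=y
$$

*is identifiable. It is determined by $y$ and the two laws $P(\cdot\mid s,a)$ and $P(\cdot\mid s,a')$.*

The complete proof is in Appendix A and uses only the definitions above. In words, suppose that model 1 puts a patient's counterfactual outcome below $c$ and model 2 puts it above $c$. Every factual outcome that model 2 sends below $c$ is smaller than this patient's, so model 1 sends it below $c$ too. Model 1 also sends the outcomes near this patient's below $c$, while model 2 does not. The models thus disagree about how often action $a'$ leads below $c$, and this frequency is observable.

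**Remark 1 (discrete states).** Discrete outcomes are covered by taking discrete noise. If $y$ has positive probability, continuity is not needed either, because the single point $y$ can replace its neighborhood in the proof. The argument therefore also applies when $f$ is specified only on a countable set of noise values, each of positive probability.

**Remark 2 (personalized and vector-valued models).** The personalized model $f(S_t,A_t,\theta_C,U_{t+1})$ of [1] takes the form (1) once the subject is fixed. For a vector state in which each coordinate is monotonic in its own scalar noise and depends on no other noise, Theorem 1 applies to each coordinate.

### 3.2 Comparisons to Existing Proofs

Let $F$ and $G$ be the CDFs of $P(\cdot\mid s,a)$ and $P(\cdot\mid s,a')$.

**Remark 3 (one threshold vs. quantile matching).** The shortest earlier argument we know derives $G(T(y))=F(y)$ and solves for $T(y)$ [1, 3, 4, 5]. Under the additional assumption that $G$ is strictly increasing, it is about as short as ours. To obtain Theorem 1 without that assumption, the standard completion takes three more steps:

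1. Introduce the generalized inverse $G^{-}(p)=\inf\{z:G(z)\ge p\}$.
2. Prove that $G^{-}(G(Z))=Z$ almost surely for $Z\sim G$, by accounting for the countably many flat pieces of $G$.
3. Use continuity to pass from almost every observation to the given one.

Our proof retains only the appeal to continuity. One inclusion replaces the rank identity and the first two steps.

**Remark 4 (one threshold vs. change of variables).** The proof in [6] transforms both noises into uniform variables, shows by a Jacobian computation that the map between them is the identity, and transforms back. It assumes a differentiable, strictly increasing CDF. We never relate the two noises, so their distributions are unrestricted.

**Remark 5 (one threshold vs. comonotone coupling).** The two potential outcomes have joint CDF $\min\{F(x),G(z)\}$ [7, 8]. To deduce Theorem 1, one then uses that a bivariate CDF determines a measure, that this measure determines $T$ almost everywhere, and that $T$ is continuous. We apply the nesting behind this formula to two *models* rather than two *actions*. One threshold then suffices, and neither uniqueness statement is needed.

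## 4 Examples

The first example shows why quantile matching needs the extra steps. The other three show that the conventions of Section 2 cannot simply be dropped, since the statement would become false. None is used in the proof. We suppress the state $s$.

**Ranks do not determine outcomes.** Let $U$ be uniform on $[0,1]\cup[2,3]$ and let $f(a,u)=a+u$ for $a\in[0,1]$ and $u\in\mathbb R$. Take $a=0$ and $a'=1$. The support points $y=1$ and $y=2$ both have $F(y)=1/2$, but their counterfactual outcomes are $2$ and $3$. No choice of a median of $G$ is correct for both. Such exceptions have probability zero, but Theorem 1 covers them.

**The observation must lie in the support.** In the same example, let $\tilde f(a,u)=a+u+a\varphi(u)$, where $\varphi$ is smooth and supported in $(1,2)$, with $|\varphi'|<1$ and $\varphi(3/2)\ne0$. Both mechanisms are smooth and strictly increasing in $u$, and they have the same transition laws. They disagree at the impossible observation $y=3/2$.

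**The direction must not flip between actions.** Let $a\in\{0,1\}$ and let $U$ be standard normal. The mechanisms $u$ and $(-1)^a u$ have the same transition laws, but their counterfactual outcomes are $y$ and $-y$. Examples of this kind appear in [6, 9].

**Entrywise monotonicity in vector noise is not enough.** We adapt the rotation example of [6]. Let $U\sim N(0,I_2)$, let $B=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, and let $R_a$ be rotation by the angle $a\in[0,1/4]$. The entries of $BR_a$ are $2\cos a\pm\sin a$ and $\cos a\pm2\sin a$, which are positive. The mechanisms $Bu$ and $BR_au$ are thus strictly increasing in every noise coordinate, and they have the same transition laws. From $a=0$ to $a'=1/4$, their counterfactual outcomes are $y$ and $BR_{1/4}B^{-1}y$, which differ for every $y\neq0$.

## 5 Related Work

Identification through ranks has a long history in econometrics, including the work of Heckman, Smith and Clements [10], Matzkin [11], and Athey and Imbens [12]. Following [1], it was developed for bijective mechanisms [3], for estimation by quantile regression [4], and under an explicit rank preservation assumption [5]. Recent work treats comonotone potential outcomes of any type [7] and triangular models without global monotonicity [9].

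The ingredients of our proof are known. The map $T$ is the counterfactual mapping of Vuong and Xu [13]. That it carries one outcome law to the other is called the marginal transport condition by Braun, Daoud and Peña [14]. In those terms, Theorem 1 is a pointwise form of the classical uniqueness of monotone transport on the line [15, Chapter 2]. The closest arguments to ours are the proofs of that fact and of the joint CDF formula for comonotone variables [8]. Both rest on the nesting of lower level sets, and we borrow this idea from them. A related no-crossing condition is used for probabilities of causation in [16]. Our proof invokes none of these results.

## 6 Conclusion

Two monotonic SCMs that disagree about the counterfactual of an observed transition must also disagree about a transition probability, and any threshold between their answers exhibits the disagreement. This proves the identifiability theorem of Lu et al. for arbitrary noise distributions without inverting a distribution function.

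## References

[1] C. Lu, B. Huang, K. Wang, J. M. Hernández-Lobato, K. Zhang, and B. Schölkopf. Sample-efficient reinforcement learning via counterfactual-based data augmentation. arXiv:2012.09092, 2020.

[2] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

[3] A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023. arXiv:2302.02228.

[4] S. Xie, B. Huang, B. Gu, T. Liu, and K. Zhang. Advancing counterfactual inference through nonlinear quantile regression. arXiv:2306.05751, 2023.

[5] P. Wu, H. Li, C. Zheng, Y. Zeng, J. Chen, Y. Liu, R. Guo, and K. Zhang. Learning counterfactual outcomes under rank preservation. *NeurIPS*, 2025. arXiv:2502.06398.

[6] A. Nasr-Esfahany and E. Kıcıman. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031, 2023.

[7] Y. Kawakami and J. Tian. Identification and bounding of joint expectation over potential outcomes. arXiv:2611.07536, 2026.

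[8] J. Dhaene, M. Denuit, M. J. Goovaerts, R. Kaas, and D. Vyncke. The concept of comonotonicity in actuarial science and finance: theory. *Insurance: Mathematics and Economics*, 31:3–33, 2002.

[9] P. Tan, J. Chen, and D. Du. Counterfactual identifiability beyond global monotonicity: non-monotone triangular structural causal models. arXiv:2605.04413, 2026.

[10] J. Heckman, J. Smith, and N. Clements. Making the most out of programme evaluations and social experiments: accounting for heterogeneity in programme impacts. *Review of Economic Studies*, 64:487–535, 1997.

[11] R. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71:1339–1375, 2003.

[12] S. Athey and G. Imbens. Identification and inference in nonlinear difference-in-differences models. *Econometrica*, 74:431–497, 2006.

[13] Q. Vuong and H. Xu. Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics*, 8:589–610, 2017.

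[14] M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

[15] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[16] Y. Kawakami, M. Kuroki, and J. Tian. Probabilities of causation for continuous and vector variables. arXiv:2405.20487, 2024.

## A Proof of Theorem 1

*Proof.* Take two models $i=1,2$, with noises $U_i$, that explain the triplet and share the laws $\mu=P(\cdot\mid s,a)$ and $\nu=P(\cdot\mid s,a')$. Each $T_i=h_i\circ g_i^{-1}$ is continuous and increasing, because $g_i$ and $h_i$ are continuous and strictly monotonic in the same direction on an interval. The domains of $T_1$ and $T_2$ are intervals of $\mu$-probability one containing $y$, and so is their intersection $J$.

Suppose the answers differ, say $T_1(y)<c<T_2(y)$, and put $L_i=\{x\in J:T_i(x)\le c\}$. Since $g_i(U_i)\sim\mu$ and $T_i(g_i(U_i))=h_i(U_i)\sim\nu$,

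$$
\mu(L_1)=\nu\big((-\infty,c]\big)=\mu(L_2).
$$

By monotonicity,

$$
L_2\ \subseteq\ J\cap(-\infty,y)\ \subseteq\ L_1 .
$$

By continuity, $L_1\setminus L_2$ contains all points of $J$ sufficiently close to $y$. These have positive probability, since $y$ is in the support of $\mu$. Hence $\mu(L_1)>\mu(L_2)$, a contradiction. ∎

## B More Details on the Setting

The two observations below connect Section 2 to other ways of phrasing the hypotheses. Appendix A does not use them.

**Direction of monotonicity.** Suppose only that each $f(s,b,\cdot)$ is strictly monotonic, in a direction that might depend on $b$, and that $f$ is continuous in $b$ on an interval containing $a$ and $a'$. Fix $u<v$ in $I$. The function $b\mapsto f(s,b,v)-f(s,b,u)$ is continuous and never zero, so its sign is constant. Thus $g$ and $h$ have the same direction. This applies in particular to a mechanism that is smooth and strictly monotonic in the noise over a whole action range, even if only finitely many actions are ever taken.

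**Transition laws from the joint law.** At a pair $(s,a)$ of positive probability, $P(\cdot\mid s,a)$ is obtained by ordinary conditioning. More generally, let $(S_t,A_t)$ take values in a subset of a Euclidean space, and let $f$ be continuous in $(s,a)$, as it is when $f$ is smooth. For bounded continuous $\psi$, the function $(s,a)\mapsto\mathbb E\,\psi(f(s,a,U_{t+1}))$ is continuous by dominated convergence. By independence, it is a version of $\mathbb E[\psi(S_{t+1})\mid S_t=s,A_t=a]$.

For two such models with the same law of $(S_t,A_t,S_{t+1})$, these continuous functions agree almost everywhere, and hence throughout the support of $(S_t,A_t)$. Since $\psi$ is arbitrary, the transition laws agree there. Theorem 1 therefore gives identifiability from the joint law whenever $(s,a)$ and $(s,a')$ lie in that support.
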